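# Optimal Execution in a One-Sided Limit-Order Book with General Local Order Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve, in the limit of small ticks and small orders, the problem of a risk-neutral investor who must buy a large number of shares by a fixed time in a one-sided limit-order book that evolves order by order. Orders are placed, cancelled, and executed within a bounded distance of the ask. Their rates may depend on the price, the nearby queues, and the investor's own quote. Queues and rates are bounded, the rates are Lipschitz in the position of the ask, and single-share arrivals and removals have rates bounded below. No resilience function is postulated. The minimal expected cost over all adapted strategies converges to the value of a deterministic problem, in which the order flow enters through one concave function for each price. This problem has an optimal schedule made of lump purchases, at most two plateaus on which the price is held constant, and ramps on which it rises gradually. If the investor uses only market orders and the mean net inflow of shares depends only on the position of the ask, we recover the three-lump strategy of Predoiu, Shaikhet, and Shreve. We also give a condition under which ramps are indispensable, and examples in which doing without them multiplies the cost by an arbitrarily large factor.

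**Key words.** optimal execution, limit-order book, resilience, queue-reactive model, homogenization

**AMS subject classifications.** 91B26, 91G80, 93E20, 60K25

## 1. Introduction

We study the purchase of a large number of shares, over a fixed period, from a random book of sell orders. Other traders add and remove orders near the ask price, at rates that react to what they see there. The investor observes the entire book, may use market orders and limit orders, and may respond to every event. The goal is to minimize the expected cost when the purchase is large compared with a single queue.

We show that the order flow affects the limiting cost only through a *yield function* $Y(x,\tau)$. This is the largest number of shares per price level that can be obtained near the position $x$ by spending time $\tau$ per level there. No strategy can beat this yield, however often it lets the price rise and fall (Theorem 3.5). A single pass through the book is asymptotically optimal, and we characterize the optimal allocation of time along that pass by two multipliers (Theorem 4.2). The allocation consists of lump purchases, at most two plateaus, and possibly ramps.

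Obizhaeva and Wang [15] introduced the description of price impact by an order-book shape and a rate of resilience. Alfonsi, Fruth, and Schied [2] allowed general densities. Our starting point is the paper of Predoiu, Shaikhet, and Shreve [16], who allow an arbitrary shape and a nonlinear resilience function. They prove the optimality of a *Type B strategy*, in which three lump purchases are separated by two periods of constant price impact. Later work adds noise to the resilience [4, 5] or replaces it by a memory kernel [1, 13]. In all these papers, the law by which the book recovers is an assumption. Weiss [17] calibrated such a law to a simulated order-by-order market and found costs up to four times those predicted.

A second literature models the orders themselves. Examples are the Poisson book of Cont, Stoikov, and Talreja [7], the queue-reactive model of Huang, Lehalle, and Rosenbaum [11], and the one-sided book of Lakner, Reed, and Simatos [12], in which orders are placed relative to the best price. Our model combines features of the last two. Horst and Paulsen [10] prove a law of large numbers for an uncontrolled book and use the limit as an input to an execution problem. Bayraktar and Ludkovski [3] obtain a fluid limit for liquidation with a controlled fill intensity, with no book in the state. The papers [6, 14] optimize the placement of orders separately from their scheduling. We know of no earlier result that passes to the limit in the optimization over all adapted strategies for a general class of reactive books.

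Passing to this limit lets us decide when the conclusion of [16] is a consequence of the order flow. Type B schedules are optimal when $Y$ is affine in $\tau$, and every minimal cost in [16] arises in this way. When $Y(x,\cdot)$ is steeper at zero than at infinity, in the sense of Theorem 4.4(ii), every optimal schedule with positive cost contains a ramp. This happens already when queues hold at most two shares. In that example, the resilience that matters for execution can exceed the refill rate of the undisturbed book by any factor.

The main difficulty is that the state is infinite dimensional. A falling price leaves orders behind it, and the investor influences their configuration and can return to them later. We assume neither ergodicity nor a tendency of the book to recover. Instead we show that, under any strategy, the book repeatedly has a chance of becoming the original book with a left-hand part removed. The states postulated in [16] thus serve as regeneration states, and they give a bound on the marginal value of a share (Lemma 3.3). We then patch local value functions together, in the spirit of the perturbed test function method of homogenization [8]. The final reduction to two plateaus is the convexity argument of [16], which has a counterpart in the two-price policies of [9].

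As in [16], the investor is risk neutral and only buys, and the book far behind the ask does not change. We do not obtain a rate of convergence.

The model and three examples are in section 2. Section 3 defines the yield function and bounds what any strategy can buy. Section 4 solves the problem and completes the examples. Two lemmas are proved in the appendices.

## 2. The model

Fix positive integers $B$ and $R$, and set $K=2RB$. A *book* is a function $q:\mathbb Z\to\{0,\dots,B\}$ that vanishes at all sufficiently negative levels. Here $q(k)$ is the number of shares offered at level $k$, and $|q|$ denotes the total number of shares. The *ask* and the *window* of a nonempty book are
$$a=a(q)\triangleq\min\{k:q(k)>0\},\qquad w(q)\triangleq\big(q(a),\dots,q(a+R-1)\big).$$
The ask of the empty book is $\infty$. We write $Sq$ for the book with one share removed at the ask.

The order flow is described by a finite set of *events*. An event $e$ replaces $q(a-R),\dots,q(a+R-1)$ by values in $\{0,\dots,B\}$ determined by $e$ and $w(q)$. We call the resulting book $q^e$. Each event carries a number $\chi_e\in\{0,1\}$. If $\chi_e=1$, the event is a *fill*: the investor buys one share at level $a-j_e$, where $0\le j_e\le R$.

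At each time the investor selects a *quote* $u$ from a finite set. A quote may represent, for example, a bid displayed at a given distance from the ask. A model with market orders alone has one quote and no fills.

We consider a sequence of markets indexed by $n$. In market $n$, level $k$ has *position* $x=k^+/n$ and price $A_t+\psi(x)$, where $A$ is a martingale with constant initial value. In particular, all levels $k\le0$ have position zero. When the ask has position $x$, the window is $w$, and the quote is $u$, event $e$ occurs with intensity $n\,r_e(x,w,u)$. The following assumption is in force throughout.

**Assumption 2.1.** There are constants $0<\varepsilon\le\Lambda$ for which the following hold.

(i) For all $x,x'\ge0$ and all $w,u$,
$$\sum_e r_e(x,w,u)\le\Lambda,\qquad \sum_e|r_e(x,w,u)-r_e(x',w,u)|\le\Lambda|x-x'|.$$

(ii) The events include the *removal* $q\mapsto Sq$ and, for $-R\le j<R$, the *arrival at offset $j$*, which adds one share at level $a+j$ unless that level is full. These events are not fills, and their rates are at least $\varepsilon$.

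(iii) The initial book $\xi$ is empty at negative levels. For $k\ge0$, the variables $\xi(k)$ are independent with laws $\pi_{k/n}$. The map $x\mapsto\pi_x$ is continuous, and $\pi_x(\{0\})\le1-\varepsilon$.

(iv) The function $\psi$ is bounded, nondecreasing, and left continuous, with $\psi(0)=\psi(0+)=0$.

Let $f(x)\in[\varepsilon,B]$ be the mean of $\pi_x$. The macroscopic shape of the initial book is the image of $f(x)\,dx$ under $\psi$. It may have atoms and gaps.

*Example 2.2 (birth-and-death book).* Let $B=R=1$ and $\xi(k)=1$ for $k\ge0$, with market orders only. Arrivals at offset $-1$ have rate $1+h_0(x)$, where $h_0\ge0$ is bounded and Lipschitz. The other two events of Assumption 2.1(ii) have rate 1.

*Example 2.3 (queue-jumping book).* Let $B=2$, $R=1$, and $\xi(k)=2$ for $k\ge0$, with market orders only. The three events of Assumption 2.1(ii) have rate 1, with one exception. When the best queue holds two shares, sellers undercut it (arrive at offset $-1$) at rate $\beta>0$.

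*Example 2.4 (displayed bids).* Let $B=R=1$ and $\xi(k)=1$ for $k\ge0$. Arrivals have rate 1. The quote determines both the rate of removals and the rate of a fill that leaves the book unchanged. A bid may therefore attract trades while causing resting sellers to withdraw.

We work with a filtration satisfying the usual conditions, for which $\xi$ is known at time zero and $A$ is a martingale. Events are generated by thinning a Poisson random measure relative to this filtration. A *strategy* consists of a predictable quote process and of market purchases made at stopping times. A market purchase buys one share at the ask and replaces $q$ by $Sq$. Any number of them may be made at one instant, after any event occurring at that instant.

Fix $\overline X>0$ and $T>0$. The strategy ends when the investor has $N_n=\lfloor n\overline X\rfloor$ shares, and this must happen at a time $\sigma\le T$.

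**Definition 2.5.** *If the $i$th share is bought at time $t_i$ and position $x_i$, the* cost *of the strategy is*
$$C_n\triangleq\frac1n\sum_{i=1}^{N_n}\big(A_{t_i}+\psi(x_i)\big).$$

We seek the limit of $\inf\mathbb EC_n$ and strategies that approach it.

## 3. Problem simplifications

To a strategy we attach its *purchase measure* and its *time measure*,
$$m_n\triangleq\frac1n\sum_{i=1}^{N_n}\delta_{x_i},\qquad \nu_n\triangleq\int_0^\sigma\delta_{a(q_t)^+/n}\,dt.$$
Optional sampling gives $\mathbb EA_{t_i}=A_0$. We may therefore take $A\equiv0$ and study
$$v_n\triangleq\inf\mathbb E\int\psi\,dm_n.\tag{3.1}$$

We next isolate the problem faced near one position. In the *market frozen at $x$*, books are finite, and events have rates $r_e(x,w,u)$ wherever the ask may be. Nothing happens once the book is empty.

**Definition 3.1.** *A* tactic *proceeds in steps. Depending on the initial book and on the earlier steps and events, it buys a share at the ask, or selects a quote and waits for the next event, or stops. The number of waits is bounded. A* crossing *of length $L\ge R$ is a tactic for initial books supported in $\{0,\dots,L-1\}$ that waits only when the ask is at most $L-R$ and stops only when the book is empty.*

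When a crossing is used on the lowest $L$ levels of a larger book, it neither depends on the higher levels nor changes them. Crossings can therefore be performed one after another.

There are countably many crossings. Run a crossing $\kappa$ in the market frozen at $x$, starting from $L$ independent queues of law $\pi_x$. Let $Ly_\kappa(x)$ be the expected number of shares bought, including fills, and let $Lt_\kappa(x)$ be the expected duration. Both are bounded continuous functions of $x$.

**Definition 3.2.** *The* yield function *and the* effective resilience *are*
$$Y(x,\tau)\triangleq\sup\Big\{\sum_i\theta_iy_{\kappa_i}(x):\sum_i\theta_it_{\kappa_i}(x)\le\tau\Big\},\qquad h(x)\triangleq\lim_{\tau\to\infty}\frac{Y(x,\tau)}\tau,$$
*where $\tau\ge0$ and the supremum is over finite convex combinations of crossings.*

The function $Y(x,\cdot)$ is concave and nondecreasing. To bound it, define the mean net inflow and its largest value,
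$$I(x,w,u)\triangleq\sum_er_e(x,w,u)\big(|q^e|-|q|+\chi_e\big),\qquad \overline h(x)\triangleq\max_{w,u}I(x,w,u)^+,$$
where $q$ is any finite book with window $w$. The function $\overline h$ is continuous and at most $\Lambda(K+1)$. A crossing buys the initial book plus the net inflow, so $y_\kappa\le f+\overline h\,t_\kappa$. Buying everything at once gives $(t_\kappa,y_\kappa)=(0,f)$. Together with concavity, this shows that $h\ge0$ and
$$f(x)+h(x)\tau\le Y(x,\tau)\le f(x)+\overline h(x)\tau.\tag{3.2}$$

For $\gamma\ge0$, set
$$W(x,\gamma)\triangleq\sup_\kappa\big[y_\kappa(x)-\gamma t_\kappa(x)\big]=\sup_{\tau\ge0}\big[Y(x,\tau)-\gamma\tau\big]\in[\varepsilon,\infty].$$
This is finite for $\gamma>h(x)$ and infinite for $\gamma<h(x)$. Concave duality gives
$$Y(x,\tau)=\inf\big\{\gamma\tau+W(x,\gamma):\gamma>h(x),\ \gamma\text{ rational}\big\}.\tag{3.3}$$
In particular, $W$, $h$, and $Y$ are Borel functions.

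The *gain* of a tactic is the number of shares it buys minus $\gamma$ times its duration. Let $V_{x,\gamma}(q)$ be the supremum of the expected gain from the finite book $q$ in the market frozen at $x$. It is invariant under translations of $q$ and lower semicontinuous in $x$.

A finite nonnegative function $F$ on finite books is an *$(x,\gamma)$-supersolution* if, for all nonempty $q$ and all $u$,
$$F(q)-F(Sq)\ge1,\qquad\sum_er_e(x,w(q),u)\big[F(q^e)-F(q)+\chi_e\big]\le\gamma.\tag{3.4}$$
The expected gain of each step is then at most the expected decrease of $F$, so $V_{x,\gamma}\le F$. The following lemma, proved in Appendix A, supplies supersolutions with bounded increments.

**Lemma 3.3.** *There is a constant $c_0$, depending only on $B,R,\varepsilon,\Lambda$, with the following property. Suppose $W(x,\gamma)<\infty$, and set $M=c_0W(x,\gamma)$. Then $V=V_{x,\gamma}$ is an $(x,\gamma)$-supersolution, and*
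$$1\le V(q)-V(Sq)\le M\quad\text{for every finite nonempty }q.\tag{3.5}$$
*If $\zeta$ consists of $L\ge R$ consecutive independent queues of law $\pi_x$, then*
$$\mathbb EV(\zeta)\le LW(x,\gamma)+RBM.\tag{3.6}$$

We will use two consequences of (3.5). First, $V(q)\le M|q|$. Second, if two books can be reduced to the same book by at most $K$ purchases each, their values differ by at most $KM$. This applies to $q$ and $q^e$.

We do not know that $h$ is continuous. The next lemma takes the place of continuity.

**Lemma 3.4.** (i) *For $\gamma>0$, the set $O_\gamma\triangleq\{x:h(x)<\gamma\}$ is open in $[0,\infty)$, and $W(\cdot,\gamma)$ is bounded on its compact subsets.*

(ii) *If $0\le\gamma<h(x)$, then $W(\cdot,\gamma)$ has infinite integral over every nondegenerate subinterval of $[0,\infty)$ with endpoint $x$.*

*Proof.* Let $c_1=\Lambda(K+1)c_0$, and suppose $W(z,\gamma)<\infty$. By Lemma 3.3 and Assumption 2.1(i), $V_{z,\gamma}$ is a $(z',\gamma')$-supersolution whenever $\gamma'\ge\gamma+c_1W(z,\gamma)|z-z'|$. Since $V_{z,\gamma}(q)\le c_0W(z,\gamma)|q|$, we obtain
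$$\gamma'\ge\gamma+c_1W(z,\gamma)|z-z'|\quad\Longrightarrow\quad W(z',\gamma')\le Bc_0W(z,\gamma).\tag{3.7}$$

For (i), let $z\in O_\gamma$ and choose $h(z)<\gamma_1<\gamma_2<\gamma$. By (3.7), $W(\cdot,\gamma_2)$ is bounded near $z$. In that neighborhood, $h\le\gamma_2$ and $W(\cdot,\gamma)\le W(\cdot,\gamma_2)$.

For (ii), take $z'=x$ in (3.7). If $W(z,\gamma)$ is finite, then $h(x)\le\gamma+c_1W(z,\gamma)|z-x|$. Hence, for all $z\ne x$,
$$W(z,\gamma)\ge\frac{h(x)-\gamma}{c_1|z-x|}.\qquad\blacksquare$$

We regard $\nu_n$ and $m_n$ as measures on the compact space $[0,\infty]$, with the weak topology. Their masses are bounded, so for every sequence of strategies the pair $(\nu_n,m_n)$ has limit points in distribution. We write the Lebesgue decomposition of a measure $\nu$ on $[0,\infty)$ as $\nu=\tau(x)\,dx+\nu^s$.

**Theorem 3.5.** *Let $(\nu,m)$ be a limit point in distribution of $(\nu_n,m_n)$ for an arbitrary sequence of strategies. Then, almost surely,*
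$$m(dx)\le Y\big(x,\tau(x)\big)\,dx+h(x)\,\nu^s(dx)\quad\text{on }[0,\infty).\tag{3.8}$$

*Proof.* Fix $\gamma>0$ and a Lipschitz function $\varphi\ge0$ with compact support in $O_\gamma$. In Steps 1 and 2 we prove that, almost surely,
$$\int\varphi\,dm\le\gamma\int\varphi\,d\nu+\int_0^\infty\varphi(x)W(x,\gamma)\,dx.\tag{3.9}$$
Step 3 deduces (3.8).

*Step 1.* By Lemma 3.4(i), one constant $M$ serves in (3.5) and (3.6) for all $x$ in the support of $\varphi$. Fix an integer $L\ge2R$. Below, $C$ denotes constants independent of $n$, $L$, and the strategy.

For real $s$, let $V_s(q)$ be the value of $V_{s^+/n,\gamma}$ at the restriction of $q$ to $[s,s+L)$. Define
$$\Theta(q)\triangleq\frac1L\int_{\mathbb R}\varphi(s^+/n)V_s(q)\,ds,$$
where the integrand is zero when $\varphi$ vanishes. Then $0\le\Theta(q)<\infty$ for every book.

Let $q$ have ask $a$, and put $x=a^+/n$. A market purchase lowers $V_s(q)$ by at least 1 for $s\in(a-L,a]$ and leaves the other values unchanged. Therefore
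$$\Theta(Sq)-\Theta(q)+\varphi(x)\le CL/n.\tag{3.10}$$

An event changes each $V_s(q)$ by at most $KM$, and only if $[s,s+L)$ meets $\{a-R,\dots,a+R-1\}$. For $s\in(a+R-1-L,\,a-R]$, the interval contains all these levels. The restricted book then has the same window as $q$, and restriction commutes with events. For such $s$, (3.4) and Assumption 2.1(i) give
$$\sum_er_e(x,w(q),u)\big[V_s(q^e)-V_s(q)+\chi_e\big]\le\gamma+CL/n.$$
These $s$ form an interval of length $L-2R+1$. The other $s$ for which $V_s$ can change have measure less than $4R$. Integrating, we obtain
$$\sum_er_e(x,w(q),u)\Big[\Theta(q^e)-\Theta(q)+\chi_e\varphi\big((a-j_e)^+/n\big)\Big]\le\gamma\varphi(x)+C\Big(\frac1L+\frac Ln\Big).\tag{3.11}$$

*Step 2.* Consider the process
$$\frac1n\Theta(q_t)+\frac1n\sum_{i:\,t_i\le t}\varphi(x_i),\qquad t\le\sigma.$$
By (3.10), all the market purchases together increase it by at most $CL/n$. Its jumps due to events have size at most $C/n$ and intensity at most $n\Lambda$. Their compensated sum $Z_n$ at time $\sigma$ thus satisfies $\mathbb EZ_n^2\le C/n$. Their compensator is bounded by means of (3.11). Since $\Theta\ge0$,
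$$\int\varphi\,dm_n-\gamma\int\varphi\,d\nu_n\le\frac{\Theta(\xi)}n+C\Big(\frac1L+\frac Ln\Big)+Z_n.\tag{3.12}$$

We have $\Theta(\xi)/n=L^{-1}\int\varphi(x^+)V_{nx}(\xi)\,dx$. For fixed $L$, the integrand is bounded and vanishes for $x\le-L/n$. Its values at points more than $L/n$ apart are independent, so the variance of the integral tends to zero.

For each $x>0$, the joint law of the queues in $[nx,nx+L)$ converges to $\pi_x^{\otimes L}$. Dominated convergence and (3.6) show that
$$\limsup_{n\to\infty}\mathbb E\,\frac{\Theta(\xi)}n\le\int_0^\infty\varphi(x)W(x,\gamma)\,dx+\frac CL.$$
The left side of (3.12) is continuous in $(\nu_n,m_n)$. Letting $n\to\infty$ along the subsequence, and then $L\to\infty$, proves (3.9).

*Step 3.* Apply (3.9) to all rational $\gamma>0$ and, for each of them, to a countable family of test functions that determines inequalities between measures on $O_\gamma$. Almost surely, for all these $\gamma$,
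$$m\le\gamma\nu+W(x,\gamma)\,dx\quad\text{on }O_\gamma.$$
The density of the absolutely continuous part of $m$ is then at most $Y(x,\tau(x))$, by (3.3). The singular part satisfies $m^s\le\gamma\nu^s$ on each $O_\gamma$, and hence $m^s\le h\nu^s$. $\blacksquare$

## 4. Solution of the optimization problem

Theorem 3.5 suggests that the investor need only decide how far to go into the book and how much time to spend at each position.

**Definition 4.1.** *A* schedule *is a number $b\ge0$ together with a measure $\nu$ on $[0,b]$ of mass $|\nu|\le T$, such that the measure*
$$\mu(dx)\triangleq Y\big(x,\tau(x)\big)\,dx+h(x)\,\nu^s(dx)\quad\text{on }[0,b]$$
*has mass $\overline X$. Its cost is $J(b,\nu)\triangleq\int\psi\,d\mu$. We set $v\triangleq\inf J(b,\nu)$.*

A schedule is read from left to right. An interval without $\nu$-mass is a *lump purchase*. An atom of $\nu$ is a *plateau*, during which shares are bought at rate $h(x)$. The set where $\tau>0$ is the *ramp*, along which the position advances at speed $1/\tau(x)$.

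Any pair $(\nu,m)$ satisfying (3.8), with $|\nu|\le T$ and $|m|=\overline X$, produces a schedule. Let $b$ be the first point at which the right side of (3.8) has accumulated mass at least $\overline X$. Restrict $\nu$ to $[0,b]$, and reduce its atom at $b$ if necessary. We call this schedule the *truncation* of $\nu$. It satisfies $\mu[0,z]\ge m[0,z]$ for all $z$. With $\psi(\infty)\triangleq\sup\psi$, its cost therefore satisfies
$$J\le\int\psi\,dm.\tag{4.1}$$

### 4.1. Optimal schedules

A *one-pass rule* is a finite partition of a bounded interval $[0,b']$ into subintervals, with a crossing assigned to each. In market $n$, the levels of each subinterval are divided into consecutive blocks whose length is that of its crossing. The investor crosses the blocks from left to right and buys at once the few levels left between blocks. He stops when he has $N_n$ shares. If the blocks or the time run out first, he buys the remainder in a lump.

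For $\lambda,g\ge0$, define
$$H(x)\triangleq\sup_{\tau\ge0}\big[(\lambda-\psi(x))^+Y(x,\tau)-g\tau\big],\qquad D(\lambda,g)\triangleq\lambda\overline X-gT-\int_0^\infty H(x)\,dx.$$

**Theorem 4.2.** *Under Assumption 2.1, the following hold.*

(i) *The minimal costs converge, and*
$$\lim_{n\to\infty}v_n=v=\max_{\lambda,g\ge0}D(\lambda,g).$$
*For every $\eta>0$, some one-pass rule satisfies $\limsup_n\mathbb E\int\psi\,dm_n\le v+\eta$.*

(ii) *A schedule is optimal if and only if there are $\lambda,g\ge0$ such that*
$$\psi(b)\le\lambda\le\psi(b+),\qquad g\,(T-|\nu|)=0,\tag{4.2}$$
$$\tau(x)\text{ maximizes }\tau\mapsto(\lambda-\psi(x))Y(x,\tau)-g\tau\text{ for almost every }x\in[0,b],\tag{4.3}$$
$$(\lambda-\psi(x))h(x)=g\text{ for }\nu^s\text{-almost every }x.\tag{4.4}$$
*A pair $(\lambda,g)$ that serves for one optimal schedule serves for all of them.*

(iii) *If a sequence of strategies has expected costs tending to $v$, and $(\nu,m)$ is one of its limit points, then the truncation of $\nu$ is almost surely an optimal schedule.*

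(iv) *There is an optimal schedule for which $\nu^s$ consists of at most two atoms.*

We need the following converse to Theorem 3.5, which is proved in Appendix B.

**Lemma 4.3.** *Let $(b,\nu)$ be a schedule for which $\nu^s$ consists of finitely many atoms. For every $\eta>0$, some one-pass rule satisfies $\limsup_n\mathbb E\int\psi\,dm_n\le J(b,\nu)+\eta$.*

*Proof of Theorem 4.2. Step 1.* We show that $D(\lambda,g)\le v$. We may assume that $H$ is integrable. We claim that then
$$(\lambda-\psi(x))^+h(x)\le g\quad\text{for every }x\ge0.\tag{4.5}$$
If this fails at $x$, choose $0<c<\lambda-\psi(x)$ and $0\le\gamma<h(x)$ with $c\gamma\ge g$. We have $\lambda-\psi\ge c$ on an interval with endpoint $x$. For $x>0$, any interval to the left of $x$ will do, and for $x=0$ we use $\psi(0+)=0$. On this interval $H\ge cW(\cdot,\gamma)$, which contradicts Lemma 3.4(ii).

For any schedule,
$$\begin{aligned}J(b,\nu)-D(\lambda,g)={}&\int_0^b\big[H-(\lambda-\psi)Y(x,\tau)+g\tau\big]dx+\int_b^\infty H\,dx\\&+\int\big[g-(\lambda-\psi)h\big]d\nu^s+g\,(T-|\nu|).\end{aligned}\tag{4.6}$$
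By (4.5) and the definition of $H$, all four terms are nonnegative. Because $Y\ge\varepsilon$ and $\psi$ is nondecreasing and left continuous, they all vanish exactly when (4.2)–(4.4) hold.

*Step 2.* For $X',T'\ge0$, let $P(X',T')$ be the infimum of $\int\psi y\,dx$ over nonnegative integrable functions $y,\tau$ on $[0,\infty)$ satisfying
$$y(x)\le Y(x,\tau(x)),\qquad\int y\,dx=X',\qquad\int\tau\,dx\le T'.$$
The function $P$ is finite and convex. It is nondecreasing in $X'$ and nonincreasing in $T'$. At $(\overline X,T)$ it therefore has a subgradient $(\lambda,-g)$ with $\lambda,g\ge0$. Consequently, for all nonnegative integrable $y,\tau$ with $y\le Y(\cdot,\tau)$,
$$\int\big[(\lambda-\psi)y-g\tau\big]dx\le\lambda\overline X-gT-P(\overline X,T).$$

Enumerate the nonnegative rationals, starting with zero. On $[0,k]\cap\{\psi<\lambda\}$, let $\tau(x)$ be the best of the first $k$ rationals in the supremum defining $H(x)$, and let $y=Y(\cdot,\tau)$. Elsewhere let $y=\tau=0$. As $k\to\infty$, the left side above increases to $\int H\,dx$. Hence $D(\lambda,g)\ge P(\overline X,T)$.

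By (4.1), $P(\overline X,T)\ge v$. Together with Step 1, this gives
$$\max D=P(\overline X,T)=v.$$
It also shows that schedules with $\nu^s=0$ have costs arbitrarily close to $v$.

Part (ii) now follows from (4.6). An optimal schedule satisfies (4.2)–(4.4) with every maximizer of $D$. Conversely, these conditions make $H$ integrable and give $J=D(\lambda,g)$. The schedule is then optimal, and $(\lambda,g)$ maximizes $D$.

*Step 3.* Lemma 4.3 and Step 2 give the assertion about one-pass rules, and hence $\limsup v_n\le v$.

Take any sequence of strategies and a subsequence along which $(\nu_n,m_n)$ converges in distribution to $(\nu,m)$. Let $J$ be the cost of the truncation of $\nu$. Theorem 3.5 and (4.1) give $\int\psi\,dm\ge J\ge v$ almost surely. Since $\psi$ is lower semicontinuous on $[0,\infty]$, along this subsequence
$$\liminf\mathbb E\int\psi\,dm_n\ge\mathbb E\int\psi\,dm\ge v.$$
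This completes (i). If the expected costs tend to $v$, then $J=v$ almost surely, which is (iii). In particular, an optimal schedule exists.

*Step 4.* Take an optimal schedule with $\nu^s\ne0$. The measure $\nu^s$ is carried by the set of $x\in[0,b]$ at which the equality in (4.4) holds. This set contains points $x_1,x_2$ with
$$h(x_1)\le\frac1{|\nu^s|}\int h\,d\nu^s\le h(x_2).$$
Replace $\nu^s$ by a measure on $\{x_1,x_2\}$ with the same mass and the same integral of $h$. The result is a schedule satisfying (4.2)–(4.4). This proves (iv). $\blacksquare$

Condition (4.3) separates scheduling from order placement. At a position $x$ with $\psi(x)<\lambda$, the schedule supplies the single number $\gamma=g/(\lambda-\psi(x))$. The local task is then to maximize the number of shares obtained minus $\gamma$ times the time spent. The prices of individual trades do not enter this task.

### 4.2. When three lump purchases suffice

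We say that a schedule is of *Type B* if the whole measure $\nu$ consists of at most two atoms. Such a schedule has at most three lump purchases, separated by plateaus.

**Theorem 4.4.** (i) *If $h=\overline h$, then $Y(x,\tau)=f(x)+h(x)\tau$, and some Type B schedule is optimal. The equality $h=\overline h$ holds whenever there are no fills and $I(x,w,u)$ depends only on $x$.*

(ii) *Suppose that, for every $x$, we have $h(x)<\overline h(x)$, and $\overline h(x)$ is attained at a window of positive probability under $\pi_x^{\otimes R}$. If $v>0$, then every optimal schedule has a ramp of positive Lebesgue measure. Moreover, for every sequence of strategies with expected costs tending to $v$, each limit point $\nu$ almost surely has a nonzero absolutely continuous part.*

*Proof.* (i) The formula for $Y$ follows from (3.2). For an optimal schedule, (4.3) then gives $(\lambda-\psi)h=g$ almost everywhere on $\{\tau>0\}$, and zero is also a maximizer there. The replacement in Step 4 above can therefore be applied to all of $\nu$.

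Now suppose that there are no fills and that $I=I(x)$. If $I(x)\le0$, then $h(x)=\overline h(x)=0$. Otherwise, suppose that $h(x)<\gamma<I(x)$ for some $\gamma$.

Start from one share in the frozen market. Wait until the $\ell$th event or until the book is empty, whichever comes first, and call this time $\sigma_\ell$. Then buy everything. Since $|q_t|-I(x)t$ is a martingale until the book is empty, the expected gain is $1+(I(x)-\gamma)\mathbb E\sigma_\ell$. By Lemma 3.3, this is bounded in $\ell$. The time $\sigma_\infty$ at which the book empties therefore has finite mean. The martingale has bounded jumps and rates, so optional stopping gives $0=1+I(x)\mathbb E\sigma_\infty$. This is a contradiction.

(ii) Fix $x$, and let $(w,u)$ attain $\overline h(x)$ with $w$ of positive probability. Consider the following crossing of length $R$. If the initial book is $w$, wait for one event with quote $u$; in every case, then buy everything. This crossing has $t_\kappa>0$ and $y_\kappa=f+\overline h\,t_\kappa$. By (3.2), the slope of $Y(x,\cdot)$ at zero is $\overline h(x)$.

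Suppose that an optimal schedule has $\tau=0$ almost everywhere. Then (4.2) and (4.3) give
$$(\lambda-\psi)^+\,\overline h\le g\tag{4.7}$$
almost everywhere on $[0,\infty)$. Continuity of $\overline h$ and Assumption 2.1(iv) extend this inequality to every point.

If $g>0$, then $|\nu^s|=T$, so $(\lambda-\psi)h=g$ at some point. This contradicts (4.7), because $h<\overline h$. Thus $g=0$. Since $\overline h(0)>0$, (4.7) at zero gives $\lambda=0$. But then $v=D(0,0)=0$, contrary to assumption. The last assertion follows from Theorem 4.2(iii). $\blacksquare$

### 4.3. Examples

*Example 2.2 (birth-and-death book, continued).* Here $I=h_0$, so $Y(x,\tau)=1+h_0(x)\tau$. The limiting problem is to minimize
$$\int_0^b\psi(x)\,dx+\int\psi h_0\,d\nu\qquad\text{subject to}\qquad b+\int h_0\,d\nu=\overline X.$$
This is the cost in [16, Theorem 3.2], with $b$ the terminal value of the volume effect process and $\nu$ its occupation measure.

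Let $\psi$ and $h_0$ agree on $[0,\overline X]$ with the inverse shape and the resilience function of any model in [16]. The optimal strategy of [16, Theorem 4.5] defines a schedule with the same cost. Conversely, a Type B schedule defines a strategy in that model with the same cost, any unused time being spent at the start. Hence $\lim v_n$ is the minimal cost of [16]. The ability to react to individual orders brings no advantage in the limit.

*Example 2.3 (queue-jumping book, continued).* The yield does not depend on $x$. The net inflow is 1 when the best queue holds one share and $\beta-1$ when it holds two.

Let $\gamma>h$, and write books as lists of queues starting at the ask. Put $\Delta=V(2)-V(1)\ge1$. Because $R=1$, two adjacent levels can be treated one after the other, so $V(1,1)\ge2V(1)$. Also $V(1,2)\ge1+V(2)$. Applying (3.4) to the books $(1)$ and $(2)$ gives
$$\Delta\le\gamma,\qquad\beta-\Delta\le\gamma.$$
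Thus $h\ge\max\{1,\beta/2\}$. For $\beta\le2$, we conclude that $h=\overline h=1$, and a Type B schedule is optimal.

For $\beta>2$, we claim that
$$Y(\tau)=\min\Big\{2+(\beta-1)\tau,\ 1+\frac\beta2+\frac\beta2\tau\Big\}.\tag{4.8}$$
The first upper bound is (3.2). For the second, assign the value 1 to each queue of size one and the value $1+\beta/2$ to each queue of size two. The sum of these values satisfies (3.4) with $\gamma=\beta/2$.

For the lower bound, leave a queue of size two in place and buy each undercutting share at once. At the first removal, buy the remaining share. This takes mean time 1 and yields $\beta+1$ shares on average. Cutting it off after a bounded number of events gives crossings of length one, so $Y(1)\ge\beta+1$. Concavity, $Y(0)=2$, and $h\ge\beta/2$ now give (4.8). In particular $h=\beta/2<\overline h$, and Theorem 4.4(ii) applies.

Take $\beta\ge4$, $T=1$, $\overline X=\beta+5$, and $\psi(x)=\min\{x,\overline X\}$. Let $b=3$, and let $\nu$ be Lebesgue measure on $[0,1]$. Conditions (4.2)–(4.4) hold with $\lambda=3$ and $g=2(\beta-1)$. Indeed,
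$$(3-x)\frac\beta2<g<(3-x)(\beta-1)\quad\text{for }0<x<1,$$
and $(3-x)(\beta-1)<g$ for $x>1$. These inequalities force $\tau=1$ on $(0,1)$, which uses all the time, so the optimal schedule is unique. It has no initial lump and no plateau. The price rises at unit speed, and there is one lump at the end. The cost is
$$v=\frac{\beta+17}2.$$

Now consider any sequence of strategies whose limit points $\nu$ are almost surely singular. This includes all strategies whose limiting time measure consists of plateaus, even if these are chosen adaptively. Theorem 3.5 gives $m\le2\,dx+\frac\beta2\nu$. The second term supplies at most $\beta/2$ shares. The cheapest way to obtain the other $5+\beta/2$ shares is at density 2 starting from zero. Hence
$$\liminf_n\mathbb E\int\psi\,dm_n\ge\frac{(\beta+10)^2}{16}.$$
For $\beta=4$, this bound is $12.25$, whereas $v=10.5$. The ratio tends to infinity with $\beta$.

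Finally, leave the book undisturbed, with the factor $n$ removed from the rates. Let $T_i$ be the time up to $t$ during which the best queue has size $i$. That size changes from 2 to 1 at rate $\beta+1$, and from 1 to 2 at rate at most 2. Thus $(\beta+1)\mathbb ET_2\le2\mathbb ET_1+1$. The expected net inflow up to time $t$ is therefore
$$\mathbb ET_1+(\beta-1)\mathbb ET_2\le3t+1.$$
The undisturbed book refills at a long-run rate of at most 3, while its effective resilience is $\beta/2$.

*Example 2.4 (displayed bids, continued).* Let $Y_0$ be any concave, nondecreasing, piecewise linear function with $Y_0(0)=1$, kinks $\tau_1,\dots,\tau_k$, and final slope $h_0$. Give quote $i\in\{1,\dots,k\}$ the removal rate $1+1/\tau_i$ and the fill rate $Y_0(\tau_i)/\tau_i$. Give quote 0 the removal rate 1 and the fill rate $h_0$.

For $\gamma\ge h_0$, let $c=\sup_\tau[Y_0(\tau)-\gamma\tau]$. Then $c|q|$ satisfies (3.4), and it follows that $Y\le Y_0$.

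Starting from one share and holding quote $i\ge1$ until the book empties takes mean time $\tau_i$ and produces $Y_0(\tau_i)$ fills on average. With quote 0 the mean time is infinite, which gives $h\ge h_0$. Cutting off these tactics and using concavity, we obtain $Y=Y_0$. Every such function $Y_0$ is therefore a yield function.

## Appendix A. The marginal value of a share

*Proof of Lemma 3.3.* We first prove (3.5). If $\gamma\ge\Lambda(K+1)$, then $|q|$ is a supersolution, so $V(q)=|q|$. In this case (3.5) holds as soon as $c_0\ge1/\varepsilon$. In Steps 1 and 2 we assume that $\gamma<\Lambda(K+1)$.

Put $p=\varepsilon/\Lambda$. Every wait has mean duration at most $1/\varepsilon$. It ends with any prescribed event from Assumption 2.1(ii) with conditional probability at least $p$.

*Step 1.* An *excursion* is a tactic that stops no later than the first time the ask exceeds its initial value $a$. Until then, levels $k\ge a+R$ neither affect the rates nor change. An excursion can therefore be copied, with the same expected gain, from any book having the same window. Let $G\ge0$ be the supremum of the expected gains of all excursions.

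Take an excursion from a window $w$ with expected gain $G'\ge0$. We use it to construct a crossing of length $R$. If level 0 is empty, buy everything. Otherwise wait for an arrival at offset $-R$, and then for a prescribed sequence of arrivals that builds $w$ on the levels $-R,\dots,-1$. This requires at most $RB$ events in all. At the first deviation from this sequence, buy everything. If there is no deviation, perform the excursion and then buy everything.

All waits occur with the ask at most 0, so this is a crossing. The excursion takes place with probability at least $\varepsilon p^{RB}$. Consequently
$$RW(x,\gamma)\ge\varepsilon p^{RB}G'-\gamma RB/\varepsilon.$$
Since $W\ge\varepsilon$ and $\gamma<\Lambda(K+1)$, there is a constant $c$, depending only on $B,R,\varepsilon,\Lambda$, such that
$$G\le cW(x,\gamma).\tag{A.1}$$

*Step 2.* Let $V^\ell$ be the value when at most $\ell$ waits are allowed. Then
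$$|q|\le V^\ell(q)\le|q|+\ell(K+1),\qquad V^\ell(q)\ge1+V^\ell(Sq),\qquad V^\ell\uparrow V.$$
Let $\Pi q$ be the restriction of $q$ to the levels $k\ge a(q)+R$; it is empty if $q$ is empty. The number
$$G_\ell\triangleq\sup_q\big[V^\ell(q)-V^\ell(\Pi q)\big]$$
is finite and nonnegative.

Fix a nonempty book $q$ with ask $a$, and a tactic with at most $\ell$ waits. We may assume that the tactic ends by buying whatever remains. Let $q'$ be the book after the first step that brings the ask to $a+R$ or higher. The successive record values of the ask divide the steps up to this point into at most $R$ excursions. Their total expected gain is at most $RG$.

These steps have not changed any level $k\ge a+2R$, and $a(q')\ge a+R$. Hence $\Pi q'$ can be obtained from $\Pi q$ by purchases, and
$$V^\ell(q')\le V^\ell(\Pi q')+G_\ell\le V^\ell(\Pi q)+G_\ell.$$

If all the events up to this point are removals, then there are at most $RB$ of them, and $q'=\Pi q$ exactly. Whatever the tactic, this happens with probability at least $p^{RB}$. It follows that
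$$V^\ell(q)\le RG+V^\ell(\Pi q)+(1-p^{RB})G_\ell.$$
Taking the supremum over $q$ gives $G_\ell\le Rp^{-RB}G$.

Since $\Pi q$ can be obtained from $Sq$ by purchases, $V^\ell(q)-V^\ell(Sq)\le G_\ell$. Set $c_0=\max\{Rp^{-RB}c,\,1/\varepsilon\}$. By (A.1), the increments of $V^\ell$ are at most $M$, so $V^\ell(q)\le M|q|$. Letting $\ell\to\infty$ shows that $V$ is finite and satisfies (3.5).

*Step 3.* Now let $\gamma\ge0$ be arbitrary. Waiting for one event with quote $u$ gives
$$V^{\ell+1}(q)\ge\frac{\sum_er_e(x,w(q),u)\,[V^\ell(q^e)+\chi_e]-\gamma}{\sum_er_e(x,w(q),u)}.$$
In the limit, this is the second inequality in (3.4). Thus $V$ is a supersolution.

To prove (3.6), place $\zeta$ on $\{0,\dots,L-1\}$. For each of its finitely many values, choose a tactic that ends with an empty book. Interrupt the tactic as soon as the ask exceeds $L-R$, and buy everything. The result is a crossing, so its expected gain is at most $LW(x,\gamma)$. At the interruption the book has at most $RB$ shares. The abandoned continuation therefore has expected gain at most $RBM$. Taking the supremum over the chosen tactics proves (3.6). $\blacksquare$

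## Appendix B. Construction of one-pass rules

*Proof of Lemma 4.3.* Let $\mu$ be the purchase measure of the schedule. Fix $\eta>0$, take $\delta>0$ small, and put $b'=b+\delta$. Extend $\tau$ by zero to $[0,b']$.

*Step 1.* We replace the plateaus by narrow ramps. Atoms at which $h=0$ supply no shares and can be discarded. Consider an atom of mass $t$ at a point $z$ with $h(z)>0$, and choose $0\le\gamma<h(z)$ close to $h(z)$. Let $Q=(z-\delta,z)$ if $z>0$, and let $Q=(0,\delta)$ if $z=0$. For small $\delta$, these intervals are disjoint and lie in $[0,b']$.

By Lemma 3.4(ii) and monotone convergence, there is a simple function $\tau'\ge0$ on $Q$ with
$$\int_Q\big[Y(x,\tau'(x))-\gamma\tau'(x)\big]dx>B\delta+\Lambda(K+1)t.$$
The upper bound in (3.2) implies that $\int_Q\tau'\,dx>t$. Let $\theta=t/\int_Q\tau'\,dx$. By concavity,
$$\int_Q\theta\tau'\,dx=t,\qquad\int_QY(x,\theta\tau')\,dx\ge\theta\int_QY(x,\tau')\,dx\ge\gamma t.$$

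Replace $\tau$ by $\theta\tau'$ on each $Q$, and multiply the resulting function by $1-\delta$. By concavity, this multiplication retains at least the fraction $1-\delta$ of the yield. If each $\gamma$ is close enough to $h(z)$ and $\delta$ is small enough, we obtain a function $\widetilde\tau$ satisfying
$$\int_0^{b'}\widetilde\tau\,dx<T,\qquad\int_0^zY(x,\widetilde\tau(x))\,dx\ge\mu[0,z]-\eta\quad\text{for }\delta\le z\le b'.$$

*Step 2.* The convex combinations of crossings with rational weights form a countable set. Given $\eta'>0$, assign to $x$ the first combination with mean time less than $\widetilde\tau(x)+\eta'$ and mean yield greater than $Y(x,\widetilde\tau(x))-\eta'$. This assignment is Borel. We simplify it in three stages.

First, retain only finitely many combinations, and use immediate purchase elsewhere. The time does not increase. Because $Y(\cdot,\widetilde\tau)$ is integrable, the lower bound on the integrated yield changes arbitrarily little.

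Second, replace the sets on which the combinations are used by finite unions of intervals that partition $[0,b']$. The times and yields involved are bounded, so the change in $L^1$ can be made arbitrarily small.

Third, cut each interval into short pieces, and divide each piece among the crossings of its combination in proportion to their weights. By uniform continuity of $t_\kappa$ and $y_\kappa$, the integrals over $[0,z]$ change arbitrarily little, uniformly in $z$.

We obtain a one-pass rule $x\mapsto\kappa(x)$ with
$$\int_0^{b'}t_{\kappa(x)}(x)\,dx<T,\qquad\int_0^zy_{\kappa(x)}(x)\,dx\ge\mu[0,z]-2\eta\quad\text{for }\delta\le z\le b'.\tag{B.1}$$

*Step 3.* Run this rule in market $n$, ignoring for the moment the deadline and the target. Each crossing starts on untouched queues with nothing below them. The outcomes of different blocks are therefore independent. The number of shares from a block and $n$ times its duration have uniformly bounded second moments.

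During the crossing of a block beginning at level $k$, the ask stays within a bounded distance of $k$ whenever the investor waits. The rates thus differ by $O(1/n)$ from those frozen at $k/n$. The law of the block differs from $\pi_{k/n}^{\otimes L}$ by $o(1)$, uniformly in the block. Since a crossing has finitely many possible histories, its expected yield is $Ly_\kappa(k/n)+o(1)$ and its expected duration is $n^{-1}(Lt_\kappa(k/n)+o(1))$, again uniformly.

Fix $z\in[\delta,b']$. By Chebyshev's inequality and (B.1), with probability tending to one all the blocks are finished before $T$, and those contained in $[0,nz]$ supply at least $n(\mu[0,z]-3\eta)$ shares. These shares are bought first, and all at positions at most $z$. Restoring the deadline and the target, we conclude that
$$\limsup_n\mathbb E\,m_n\big((z,\infty)\big)\le\mu\big((z,\infty)\big)+3\eta.$$
By monotonicity, this also holds for $z>b'$.

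For $\psi(\delta)\le s<\psi(\infty)$, the set $\{\psi>s\}$ has the form $(z,\infty)$ with $z\ge\delta$. Writing $\int\psi\,dm_n=\int_0^{\psi(\infty)}m_n\{\psi>s\}\,ds$ and applying Fatou's lemma to the bounded integrands, we obtain
$$\limsup_n\mathbb E\int\psi\,dm_n\le J(b,\nu)+\overline X\psi(\delta)+3\eta\,\psi(\infty).$$
Since $\psi(0+)=0$, the last two terms can be made arbitrarily small. $\blacksquare$
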